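# Probability equivalent level of Value at Risk and higher-order Expected Shortfalls: exact rates, sharp converses and tail identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barczy, Nedényi and Sütő found the limit of PELVE₂, as the level tends to 0, for regularly varying distributions. We study the speed of this convergence for PELVEₙ of any order $n$, for integrable distributions with extreme value index $\gamma<1$. The second-order condition of extreme value theory, with parameter $\rho\le0$, gives the exact rate. Conversely, the rate for one order $n$ implies the second-order condition precisely when $\rho$ exceeds a threshold, determined by a complex root of an explicit equation. For $0\le\gamma<1$, the threshold is less than $-1$. The rates for two different orders imply the second-order condition for every $\rho$. Finally, if a distribution is in a max-domain of attraction with $\gamma<1$ and its quantile function is continuous near 1, then any two of its PELVEₙ curves determine its tail up to location and scale.

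## 1. Introduction

Banking regulation is replacing Value at Risk (VaR) at level 0.99 by Expected Shortfall (ES) at level 0.975. Li and Wang [13] introduced PELVE, the factor by which the tail probability must be enlarged so that such a replacement leaves the capital unchanged. They computed its limit at level 0 for regularly varying losses.

Barczy, Nedényi and Sütő [2] used the $n$-th order Expected Shortfall of Fuchs et al. [8] in place of ES, and called the resulting index PELVEₙ. Their Theorem 6.3 says that if $X\ge0$ is regularly varying with index $\alpha>1$ and has a continuous quantile function, then its PELVE₂ satisfies

$$\lim_{\varepsilon\downarrow0}\Pi_{\varepsilon,2}(X)=\Big(\frac{2\alpha^2}{(\alpha-1)(2\alpha-1)}\Big)^{\alpha}.\tag{1.1}$$

Fiori and Rosazza Gianin [7] extended PELVE to distortion risk measures and studied generalized Pareto tails. Laudagé and Sass [12] proved limit theorems for multivariate versions under regular variation. Assa, Lin and Wang [1] gave conditions on the hazard rate under which PELVE converges. They also constructed distributions other than the generalized Pareto with constant PELVE, answering negatively Question (iv) in [13, Section 7].

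We are not aware of earlier work on what the speed of convergence in (1.1) reveals about the distribution. This is the subject of the present paper.

We write $L^1$ for the set of integrable random variables, $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$. The letter $C$ denotes positive constants that may change from line to line. We first recall the risk measures.

**1.1 Definition.** For $X\in L^1$ and $n\in\mathbb N$, let $\mathrm{VaR}_X(p)=\inf\{z:\mathbb P(X\le z)\ge p\}$ and

$$\mathrm{ES}_{X,n}(p)=\frac{n}{(1-p)^n}\int_p^1(s-p)^{n-1}\mathrm{VaR}_X(s)\,ds,\qquad p\in[0,1).$$

The PELVEₙ of $X$ at level $\varepsilon\in(0,1)$ is

$$\Pi_{\varepsilon,n}(X)=\inf\{c\in[1,1/\varepsilon]:\mathrm{ES}_{X,n}(1-c\varepsilon)\le\mathrm{VaR}_X(1-\varepsilon)\},\qquad\inf\emptyset=\infty.$$

Throughout, $\gamma<1$ and $\varepsilon=e^{-x}$, and asymptotic relations refer to $x\to\infty$. Put

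$$U(x)=\mathrm{VaR}_X(1-e^{-x}),\qquad h(y)=\int_0^ye^{\gamma u}\,du,\qquad H(y)=\int_0^ye^{\gamma u}\int_0^ue^{\rho v}\,dv\,du.$$

**1.2 Definition.** The class $\mathcal D_\gamma$ consists of those $X\in L^1$ for which there is a positive function $b_0$ with $(U(x+y)-U(x))/b_0(x)\to h(y)$ for all $y\in\mathbb R$.

This is the max-domain of attraction with index $\gamma$ [9, Theorem 1.1.6]. For $\gamma=1/\alpha>0$, it means that the upper tail is regularly varying with index $\alpha$. The generalized Pareto distribution is the case $U=h$.

**1.3 Definition.** A *rate of index* $\rho\le0$ is a measurable function $A:(0,\infty)\to\mathbb R\setminus\{0\}$ of constant sign such that $A(x)\to0$ and $A(x+y)/A(x)\to e^{\rho y}$ for all $y$. We say that $X\in L^1$ satisfies the *second-order condition* $S_\gamma(A)$ if, for some positive function $b_0$,

$$\frac{U(x+y)-U(x)}{b_0(x)}=h(y)+A(x)\big(H(y)+o(1)\big)\quad\text{locally uniformly in }y\in\mathbb R.$$

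This is the usual condition of de Haan and Stadtmüller [10], written on the logarithmic scale.

Next we introduce the constants. Let

$$\ell_k=\int_0^1\frac{dv}{k-\gamma v},\qquad a_n=\sum_{k=1}^n\ell_k,\qquad c_n(\gamma)=e^{a_n},\qquad a_0=0.$$

For $\gamma\ne0$ we have $c_n(\gamma)=\prod_{k=1}^n(1-\gamma/k)^{-1/\gamma}$, so $c_2(1/\alpha)$ is the limit in (1.1). The map $c_n$ is an increasing bijection from $(-\infty,1)$ onto $(1,\infty)$.

Let $Z_n$ have distribution function $(1-e^{-z})^n$, $z\ge0$, and put $Z_0=0$ and $Y_n=Z_n-a_n$. For $\operatorname{Re}s<1$,

$$\phi_n(s):=\mathbb Ee^{sY_n}=e^{-\psi_n(s)},\qquad\psi_n(s):=a_ns+\sum_{k=1}^n\operatorname{Log}(1-s/k).$$

Define $K_n=K_n(\gamma,\rho)=\mathbb EH(Y_n)$. It is positive because $H>0$ away from 0. If $\rho(\gamma+\rho)\ne0$, then

$$K_n=\frac{\phi_n(\gamma+\rho)-1}{\rho(\gamma+\rho)}.$$

By Lemma A.1, exactly one point $s_n$ satisfies

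$$\psi_n(s_n)=2\pi i,\qquad\operatorname{Re}s_n<\gamma_-,\qquad\operatorname{Im}s_n>0.$$

The *critical index* is $\rho_n(\gamma):=\operatorname{Re}s_n-\gamma$. Note that $\rho_n(\gamma)<-\gamma_+$.

Our main result, Theorem 4.1, concerns the expansion

$$\Pi_{e^{-x},n}(X)=c_n(\gamma)\big(1+K_nA(x)+o(A(x))\big),\tag{E$_n$}$$

where $X\in L^1$ and $A$ is a rate of index $\rho$. The condition $S_\gamma(A)$ implies (Eₙ) for every $n$. The converse holds for a single order $n$ if and only if $\rho>\rho_n(\gamma)$, and for two different orders it holds for all $\rho\le0$. Theorem 5.1 shows that two PELVEₙ curves determine the tail of $X\in\mathcal D_\gamma$ up to location and scale, provided that $\mathrm{VaR}_X$ is continuous near 1. So the uniqueness that fails for PELVE alone [1] is restored, in this class, by adding PELVE₂.

The direct implication is close in spirit to Yang's second-order expansions of tail distortion risk measures [16]. Our main contributions are the converses, their sharpness and the identification theorem. Several ideas are borrowed:

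- Rescaling at peaks comes from the Mercerian theory of Drasin and Shea [6]; see also [3, Chapter 5].
- Systems of kernels were used in that theory by Bingham and Inoue [4].
- Our counterexamples build on the constant-PELVE examples of [1].

The paper is organized as follows. Section 2 contains first-order preliminaries. Section 3 compares the convergence rates of two distributions. Sections 4 and 5 contain the two main theorems, and Section 6 gives examples. Appendix A studies the equation $\phi_n(s)=1$, and Appendix B proves an auxiliary first-order converse.

## 2. Basic properties of PELVEₙ at small levels

Put $T_nf(x)=\mathbb Ef(x+Z_n)$. A change of variables gives $T_nU(x)=\mathrm{ES}_{X,n}(1-e^{-x})$. Also $T_nh(y)=h(y+a_n)$, so $\mathbb Eh(Y_n)=0$.

Let $f$ be locally bounded, with $f(x)e^{-x}$ integrable at infinity. Differentiating the integral shows that $T_nf$ is locally absolutely continuous, with

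$$(T_nf)'=n(T_nf-T_{n-1}f).\tag{2.1}$$

We always use this version of the derivative. If $f$ is continuous, then $T_nf\in C^n$ and $\prod_{k=1}^n\big(1-\frac1k\frac d{dx}\big)T_nf=f$.

Let $\lambda_n(x)=\log\Pi_{e^{-x},n}(X)$. By [2, Proposition 2.1], whenever $\lambda_n(x)$ is finite,

$$T_nU(x-\lambda_n(x))=U(x).\tag{2.2}$$

For $X\in\mathcal D_\gamma$ and large $x$, define

$$b(x)=\frac{U(x+1)-U(x)}{h(1)}>0,\qquad Q(x,y)=\frac{U(x+y)-U(x)}{b(x)}.$$

Then $Q(x,y)\to h(y)$, locally uniformly by monotonicity, and

$$\frac{b(x+1)}{b(x)}=\frac{Q(x,2)}{h(1)}-1\to e^\gamma.\tag{2.3}$$

**2.1 Proposition.** *Let $X\in\mathcal D_\gamma$, $k\ge0$ and $n\ge1$. Locally uniformly in $y$,*

$$\frac{T_kU(x+y)-U(x)}{b(x)}\to h(y+a_k),\qquad\frac{(T_nU)'(x+y)}{b(x)}\to e^{\gamma(y+a_n)}.\tag{2.4}$$

*Moreover, $\Pi_{\varepsilon,n}(X)\to c_n(\gamma)$ as $\varepsilon\downarrow0$, and*

$$\lambda_n(x)-a_n=(1+o(1))\,\frac{T_nU(x-a_n)-U(x)}{b(x)}.\tag{2.5}$$

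**Proof.** Fix $\sigma\in(\gamma_+,1)$. Summing increments and using (2.3) gives $0\le Q(x,y)\le Ce^{\sigma y}$ for $y\ge0$ and large $x$. Dominated convergence yields the first limit in (2.4), which is locally uniform by monotonicity. The second follows from (2.1), applied to $U$ and to $h$.

For small $\delta>0$ and large $x$, the first limit gives

$$T_nU(x-a_n-\delta)<U(x)<T_nU(x-a_n+\delta).$$

Since $T_nU$ is nondecreasing, $\lambda_n(x)\to a_n$. Finally, by (2.2),

$$T_nU(x-a_n)-U(x)=\int_{-\lambda_n(x)}^{-a_n}(T_nU)'(x+y)\,dy,$$

and (2.5) follows from (2.4). □

The next fact spares us a domain-of-attraction hypothesis in the converses. It is proved in Appendix B.

**2.2 Lemma.** *If $X\in L^1$ and $\Pi_{\varepsilon,n}(X)\to c_n(\gamma)$ as $\varepsilon\downarrow0$ for some $n$, then $X\in\mathcal D_\gamma$.*

Now let $X,\widetilde X\in\mathcal D_\gamma$, and mark the objects belonging to $\widetilde X$ with a tilde. We measure the distance between the two tails by

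$$\Delta(x,y)=\widetilde Q(x,y)-Q(x,y),\qquad d(x)=\sup_{0\le y\le2}|\Delta(x,y)|.$$

Note that $d(x)\to0$ and $\Delta(x,0)=\Delta(x,1)=0$. For $r<-\gamma_+$ and $\eta>0$, put

$$\omega(y)=\max(e^{ry},e^{\eta y}),\qquad\sigma_1=\gamma+r-\eta<0,\qquad\sigma_2=\gamma_++2\eta>0.$$

**2.3 Lemma.** *There are $x_*$ and $C=C(\gamma,r,\eta)$ with the following property. If $x\ge x_0\ge x_*$ and $d(z)\le\delta\,\omega(z-x)$ for all $z\ge x_0$, then*

$$|\Delta(x,y)|\le C\delta\,(e^{\sigma_1y}+e^{\sigma_2y}),\qquad y\ge x_0+1-x.$$

**Proof.** Choose $x_*$ so that $b(z+1)/b(z)$ and $\widetilde b(z+1)/\widetilde b(z)$ lie in $[e^{\gamma-\eta},e^{\gamma+\eta}]$ for $z\ge x_*$. By (2.3), their logarithms differ by at most $Cd(z)$.

For integers $j\ge x_0-x$, put $B_j=b(x+j)/b(x)$. Then $B_j,\widetilde B_j\le e^{\gamma j+\eta|j|}$, and summing a geometric series gives $|\log\widetilde B_j-\log B_j|\le C\delta\,\omega(j)$. Hence

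$$|\widetilde B_j-B_j|+B_j\,d(x+j)\le C\delta\begin{cases}e^{(\gamma+2\eta)j},&j\ge0,\\ e^{\sigma_1j},&j<0.\end{cases}\tag{2.6}$$

Let $S_j=\sum_{0\le i<j}B_i$ for $j\ge0$, and $S_j=-\sum_{j\le i<0}B_i$ for $j<0$. For $v\in[0,1)$ we have $Q(x,j+v)=h(1)S_j+B_jQ(x+j,v)$. Therefore

$$\Delta(x,j+v)=h(1)(\widetilde S_j-S_j)+(\widetilde B_j-B_j)\,\widetilde Q(x+j,v)+B_j\,\Delta(x+j,v).$$

Since $0\le\widetilde Q(x+j,v)\le h(1)$ and $\sigma_1<0<\sigma_2$, the claim follows by summing (2.6). □

## 3. Convergence rates of PELVEₙ

Let $N\subset\mathbb N$ have one or two elements. Put $\rho_N=\rho_n(\gamma)$ if $N=\{n\}$, and $\rho_N=-\infty$ if $N$ has two elements.

**3.1 Theorem.** *Let $X,\widetilde X\in\mathcal D_\gamma$, and let $A$ be a rate of index $\rho$.*

*(i) If $d=O(A)$, then $\Pi_{e^{-x},k}(\widetilde X)-\Pi_{e^{-x},k}(X)=O(A(x))$ for every $k\in\mathbb N$.*

*(ii) If $\rho>\rho_N$ and $\Pi_{e^{-x},k}(\widetilde X)-\Pi_{e^{-x},k}(X)=O(A(x))$ for all $k\in N$, then $d=O(A)$.*

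*Both statements also hold with $o$ in place of $O$.*

**Proof.** By Proposition 2.1, the difference of the PELVEₖ values may be replaced by $\widetilde\lambda_k-\lambda_k$. Take $r<\min(\rho,-\gamma_+)$, and take $\eta>0$ with $\sigma_2<1$. Potter's bounds [3, Theorem 1.5.6] give, for large $x_0$,

$$|A(z)|\le2|A(x)|\,\omega(z-x),\qquad x,z\ge x_0.\tag{3.1}$$

(i). If $d\le\delta|A|$ on $[x_0,\infty)$, then Lemma 2.3 yields

$$|\Delta(x,y)|\le C\delta|A(x)|\,(e^{\sigma_1y}+e^{\sigma_2y}),\qquad x\ge x_0,\quad y\ge x_0+1-x,\tag{3.2}$$

with $C$ independent of $\delta$ and $x_0$. By (2.2) and (2.4),

$$\mathbb E\Delta(x,Z_k-\lambda_k(x))=\frac{T_k\widetilde U(x-\lambda_k(x))-T_k\widetilde U(x-\widetilde\lambda_k(x))}{\widetilde b(x)}=(1+o(1))\big(\widetilde\lambda_k(x)-\lambda_k(x)\big).$$

Together with (3.2), this proves both versions of (i).

(ii). Choose $r>\rho_N$, and then $\eta$ so small that $\gamma+\rho_N<\sigma_1$ and $\sigma_2<\bar\sigma$, where $\bar\sigma$ is given by Lemma A.2. Take $x_0\ge x_*$ so large that (3.1) holds and $d\le1$ on $[x_0,\infty)$.

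Suppose that the conclusion fails. Then there are $z_j\to\infty$ along which $d/|A|$ tends to infinity (in the $O$ case) or stays bounded away from 0 (in the $o$ case). Choose $x_j\ge x_0$ with

$$\frac{d(x_j)}{\omega(x_j-z_j)}\ge\frac12\sup_{z\ge x_0}\frac{d(z)}{\omega(z-z_j)}\ge\frac12d(z_j).$$

By (3.1) and the submultiplicativity of $\omega$,

$$\frac{d(x_j)}{|A(x_j)|}\ge\frac{d(z_j)}{4|A(z_j)|},\qquad d(z)\le2d(x_j)\,\omega(z-x_j)\quad(z\ge x_0).\tag{3.3}$$

Further, $1\ge d(x_j)\ge\frac12d(z_j)e^{r(x_j-z_j)}$, and $|A(z)|e^{-rz}\to\infty$ because $r<\rho$. Thus $e^{-rx_j}\to\infty$, that is, $x_j\to\infty$.

Put $g_j(y)=\Delta(x_j,y)/d(x_j)$. Then $g_j(0)=g_j(1)=0$ and $\sup_{[0,2]}|g_j|=1$. By (3.3) and Lemma 2.3,

$$|g_j(y)|\le C(e^{\sigma_1y}+e^{\sigma_2y}),\qquad y\ge x_0+1-x_j.\tag{3.4}$$

Let $k\in N$. Apply (2.2) to both distributions at the point $z=x_j+y$. This gives

$$g_j(y)=T_kg_j(y-\lambda_k(z))+\frac{T_k\widetilde U(z-\widetilde\lambda_k(z))-T_k\widetilde U(z-\lambda_k(z))}{\widetilde b(x_j)\,d(x_j)}.$$

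By (2.4), the last term is $O(|\widetilde\lambda_k(z)-\lambda_k(z)|/d(x_j))$, locally uniformly in $y$. In both the $O$ and the $o$ case, it tends to 0 by the hypothesis and the first inequality in (3.3).

By (2.1) and (3.4), the functions $T_kg_j$ are uniformly bounded and uniformly Lipschitz on each compact interval, for large $j$. Consequently,

$$g_j(y)=T_kg_j(y-a_k)+o(1)\quad\text{locally uniformly in }y.$$

By the Arzelà–Ascoli theorem, a subsequence of $(g_j)$ converges locally uniformly to a continuous function $g$. This function obeys the bound (3.4) on all of $\mathbb R$. By dominated convergence, $g(y)=T_kg(y-a_k)$ for all $y$ and all $k\in N$.

Lemma A.2 shows that $g$ is a linear combination of $1$ and $h$. As $g(0)=g(1)=0$, we get $g=0$. This contradicts $\sup_{[0,2]}|g|=1$. □

## 4. PELVEₙ of second-order regularly varying distributions

**4.1 Theorem.** *Let $\gamma<1$, let $A$ be a rate of index $\rho\le0$, and let $n\in\mathbb N$.*

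*(i) If $X\in L^1$ satisfies $S_\gamma(A)$, then* (Eₙ) *holds.*

*(ii) If $\rho>\rho_n(\gamma)$ and $X\in L^1$ satisfies* (Eₙ)*, then $X$ satisfies $S_\gamma(A)$.*

*(iii) If $\rho\le\rho_n(\gamma)$, then there is an $X\in\mathcal D_\gamma$ with continuous quantile function that satisfies* (Eₙ) *but does not satisfy $S_\gamma(A^*)$ for any rate $A^*$.*

*(iv) If $X\in L^1$ satisfies* (Eₙ) *and* (Eₘ) *for some $m\ne n$, then $X$ satisfies $S_\gamma(A)$, whatever the value of $\rho$.*

**Proof.** Put $\bar H=H-H(1)h/h(1)$. The condition $S_\gamma(A)$ is equivalent to

$$Q(x,y)=h(y)+A(x)\big(\bar H(y)+o(1)\big)\quad\text{locally uniformly in }y.\tag{4.1}$$

Indeed, $S_\gamma(A)$ at $y=1$ gives $b/b_0=1+AH(1)/h(1)+o(A)$, and (4.1) follows. In the other direction, take $b_0=b/(1+AH(1)/h(1))$.

(i). Compare $X$ with the generalized Pareto distribution, whose quotient $Q$ is exactly $h$. By (4.1), $d=O(A)$, so (3.2) justifies dominated convergence. Using $\mathbb Eh(Y_n)=0$, we get

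$$\frac{T_nU(x-a_n)-U(x)}{b(x)}=\mathbb E\big[Q(x,Y_n)-h(Y_n)\big]=A(x)(K_n+o(1)).\tag{4.2}$$

Now (2.5) gives (Eₙ).

(ii) and (iv). By Lemma 2.2, $X\in\mathcal D_\gamma$. Changing $A$ on a bounded interval, we may assume that it is bounded. Define

$$b_A(x)=\exp\Big(\gamma x+\int_0^xA(v)\,dv\Big),\qquad U_A(x)=\int_0^xb_A(u)\,du,\qquad X_A=U_A(Z_1).$$

Then $X_A\in L^1$, and its function $U$ is $U_A$. By the uniform convergence theorem for regularly varying functions,

$$\frac{U_A(x+y)-U_A(x)}{b_A(x)}=\int_0^ye^{\gamma u}\exp\Big(\int_0^uA(x+v)\,dv\Big)du=h(y)+A(x)(H(y)+o(1))$$

locally uniformly in $y$. So $X_A$ satisfies $S_\gamma(A)$, and by (i) it satisfies (Eₖ) for all $k$.

Let $N=\{n\}$ in case (ii) and $N=\{n,m\}$ in case (iv). For $k\in N$, the PELVEₖ values of $X$ and $X_A$ differ by $o(A)$. Theorem 3.1(ii) gives $d=o(A)$ for this pair. By (3.2), $\Delta(x,y)=o(A(x))$ locally uniformly in $y\in\mathbb R$. Thus (4.1) passes from $X_A$ to $X$.

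(iii). Write $s_n=\sigma+it$, so that $\sigma=\gamma+\rho_n(\gamma)<0$. Choose a function $M$ as follows.

- If $\rho<\rho_n(\gamma)$, let $M(x)=e^{\sigma x}$.
- If $\rho=\rho_n(\gamma)$, let $M$ be a positive $C^1$ function with $M\sim|A|b_A$ and $M'/M\to\sigma$. It exists by the smooth variation theorem [3, Theorem 1.8.2].

In both cases $M=o(b_A)$ and $\liminf M/(|A|b_A)>0$.

Let $f(x)=M(x)\cos(tx)$. Since $f'=o(b_A)$, the function $U_A+f$ is increasing on some $[x_1,\infty)$. Let $U=U_A+f$ there, let $U=U(x_1)$ on $(0,x_1)$, and let $X=U(Z_1)$. Then $X\in\mathcal D_\gamma$, its quantile function is continuous, and $b\sim b_A$.

For each $k$, dominated convergence gives

$$T_kf(x-a_k)-f(x)=M(x)\big(\operatorname{Re}[e^{itx}(\phi_k(s_n)-1)]+e_k(x)\big),$$

where $e_k(x)\to0$, and $e_k\equiv0$ if $M(x)=e^{\sigma x}$. By (2.5), and by (4.2) for $X_A$,

$$\frac{\lambda_k(x)-a_k}{A(x)}=(1+o(1))\Big\{K_k+o(1)+\frac{M(x)}{A(x)b_A(x)}\big(\operatorname{Re}[e^{itx}(\phi_k(s_n)-1)]+e_k(x)\big)\Big\}.$$

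For $k=n$ we have $\phi_n(s_n)=1$, so the right side tends to $K_n$ in both cases. Hence (Eₙ) holds.

For $k\ne n$, Lemma A.1(iii) gives $\phi_k(s_n)\ne1$. The right side then has lower limit less than $K_k$ and upper limit greater than $K_k$. So $(\lambda_k-a_k)/(\lambda_n-a_n)$ does not converge. By (i), it would converge if $S_\gamma(A^*)$ held for some rate $A^*$. □

**4.2 Remark.** The setting of (1.1) is $n=2$ and $\gamma=1/\alpha\in(0,1)$. By Lemma A.1(iv), for $0\le\gamma<1$ and every $n$, the conditions (Eₙ) and $S_\gamma(A)$ are equivalent whenever $-1\le\rho\le0$. The constant $-1$ cannot be lowered uniformly in $\gamma$. For illustration, solving $\psi_n(s)=2\pi i$ numerically gives

$$\rho_1(0)\approx-2.09,\qquad\rho_2(0)\approx-2.05,\qquad\rho_1(\tfrac12)\approx-1.77,\qquad\rho_2(\tfrac12)\approx-1.80.$$

## 5. Identification of the tail by two PELVEₙ curves

**5.1 Theorem.** *Let $\gamma<1$ and $X\in\mathcal D_\gamma$, and suppose that $\mathrm{VaR}_X$ is continuous on some interval $(p_0,1)$. Let $\widetilde X\in L^1$, and let $n<m$ be positive integers. The following are equivalent:*

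*(i) $\Pi_{\varepsilon,k}(\widetilde X)=\Pi_{\varepsilon,k}(X)$ for $k\in\{n,m\}$ and all sufficiently small $\varepsilon$.*

*(ii) There are $\beta_0\in\mathbb R$ and $\beta>0$ such that $\mathrm{VaR}_{\widetilde X}(p)=\beta_0+\beta\,\mathrm{VaR}_X(p)$ for all $p$ sufficiently close to 1.*

**Proof.** Since $\Pi_{\varepsilon,k}(X)$ stays bounded as $\varepsilon\downarrow0$, its values at small levels involve only quantiles near 1. So (ii) implies (i). Now assume (i). Call a function *negligible* if it is $O(e^{-\nu x})$ for every $\nu>0$.

*Step 1: (ii) holds up to a negligible error.* Lemma 2.2 gives $\widetilde X\in\mathcal D_\gamma$. Theorem 3.1(ii), with $A(x)=e^{-\nu x}$, shows that $d$ is negligible.

For large integers $j$, let $\beta_j=\widetilde b(j)/b(j)$. By (2.3), $\log\beta_{j+1}-\log\beta_j=O(d(j))$. Hence $\beta_j$ converges to some $\beta>0$, with negligible error. For $F=\widetilde U-\beta U$ and $v\in[0,1]$,

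$$F(j+v)-F(j)=\widetilde b(j)\Delta(j,v)+(\beta_j-\beta)\,b(j)\,Q(j,v).$$

This is negligible uniformly in $v$, because $b(j)$ and $\widetilde b(j)$ grow at most exponentially. Therefore $F$ has a finite limit $\beta_0$, and $f:=\widetilde U-\beta U-\beta_0$ is negligible. We must show that $f$ vanishes on a half-line.

*Step 2: a change of variable.* All statements in this step concern large arguments. For $k\in\{n,m\}$, put $R_k=T_kU$, $f_k=T_kf$ and $\Phi_k(x)=x-\lambda_k(x)$. By (2.2) and (i),

$$R_k\circ\Phi_k=U,\qquad f_k\circ\Phi_k=f.\tag{5.1}$$

As $U$ is continuous, $R_k\in C^k$. Iterating (2.1) and using (2.4), we have, locally uniformly in $y$,

$$R_k'(x+y)\sim e^{\gamma(y+a_k)}b(x),\qquad R_k^{(i)}(x+y)=O(b(x))\quad(1\le i\le k).\tag{5.2}$$

Thus $R_k$ is strictly increasing and $\Phi_k=R_k^{-1}\circ U$ is continuous. Since $\Phi_k\to\infty$, its range contains a half-line. By (5.1), $f$ is continuous, and so $f_k\in C^k$.

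Let $\chi=R_m^{-1}\circ R_n$. Then $\chi\circ\Phi_n=\Phi_m$, which gives

$$f_n=f_m\circ\chi,\qquad\chi(x)-x\to a_n-a_m.\tag{5.3}$$

Differentiate $R_m\circ\chi=R_n$ successively, and divide each time by $R_m'\circ\chi$. By (5.2) and induction, the derivatives $\chi',\dots,\chi^{(n)}$ are bounded.

*Step 3: an interpolation inequality.* Write $\|\cdot\|_x$ for the supremum norm on $[x,\infty)$, and let $\mu(x)=\|f\|_x$. This function is nonincreasing and negligible. Fix a small $\eta>0$. By (2.1) and (5.1), for large $x$,

$$\|f_m^{(m)}\|_x\le C\mu(x),\qquad\|f_m\|_x\le\mu(x+a_m-\eta).$$

The Landau–Kolmogorov inequality on a half-line [11] states that $\|g^{(i)}\|_x\le C_m\|g\|_x^{1-i/m}\|g^{(m)}\|_x^{i/m}$ for $0\le i\le m$, whenever $g\in C^m$ and $g$, $g^{(m)}$ are bounded. With $\theta=n/m$, it yields

$$\max_{0\le i\le n}\|f_m^{(i)}\|_x\le C\mu(x+a_m-\eta)^{1-\theta}\mu(x)^\theta.$$

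Now $f$ is a linear combination of $f_n,f_n',\dots,f_n^{(n)}$. Put $p=a_n-2\eta$ and $q=a_m-a_n+\eta$. By (5.3) and the chain rule, there is an $x_1$ such that

$$\mu(x)\le C\max_{0\le i\le n}\|f_m^{(i)}\|_{x-q}\le C\mu(x+p)^{1-\theta}\mu(x-q)^\theta,\qquad x\ge x_1.\tag{5.4}$$

The numbers $\ell_k$ are strictly decreasing, so $a_n>\theta a_m$. Hence, for small $\eta$, both $p$ and $\kappa:=(1-\theta)p-\theta q$ are positive.

*Step 4: conclusion.* For $\nu>0$, let $L_\nu=\sup_{x\ge x_1}\mu(x)e^{\nu x}$, which is finite. Multiplying (5.4) by $e^{\nu x}$ gives

$$L_\nu\le Ce^{-\nu\kappa}\max\{L_\nu,\ \mu(x_1-q)e^{\nu x_1}\},$$

with $C$ independent of $\nu$. Once $Ce^{-\nu\kappa}<1$, this forces $L_\nu\le\mu(x_1-q)e^{\nu x_1}$. Thus $\mu(x)\le\mu(x_1-q)e^{-\nu(x-x_1)}$ for $x>x_1$ and all large $\nu$. Letting $\nu\to\infty$ gives $f=0$ on $(x_1,\infty)$. □

**5.2 Corollary.** *Let $X\in L^1$ and $n\ne m$. Suppose that $\Pi_{\varepsilon,n}(X)$ and $\Pi_{\varepsilon,m}(X)$ are both constant for small $\varepsilon$, with values in $(1,\infty)$. Then $\mathrm{VaR}_X$ coincides near 1 with a generalized Pareto quantile function, up to location and scale.*

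**Proof.** The first constant equals $c_n(\gamma)$ for some $\gamma<1$. By Lemma 2.2 and Proposition 2.1, the second equals $c_m(\gamma)$. These are also the values for $U=h$, since $T_kh(x)=h(x+a_k)$. Apply Theorem 5.1 with the generalized Pareto distribution as the reference distribution. □

**5.3 Remark.** One order is not enough. The function $U(x)=h(x)+\operatorname{Re}e^{s_nx}$ is increasing for large $x$ and satisfies $T_nU(x-a_n)=U(x)$. The corresponding tail has constant PELVEₙ and is not generalized Pareto. For $n=1$, this phenomenon was found in [1].

## 6. PELVEₙ of some notable distributions

**6.1 Example (Pareto-type distributions).** Let $0<\gamma<1$, $\rho<0$, $\rho\ne-\gamma$, $k>0$ and $B\ne0$. Suppose that $X\in L^1$ and

$$\mathrm{VaR}_X(1-\varepsilon)=k\varepsilon^{-\gamma}\big(1+B\varepsilon^{-\rho}+o(\varepsilon^{-\rho})\big).$$

Then $S_\gamma(A)$ holds with $A(x)=B\rho(\gamma+\rho)\gamma^{-1}e^{\rho x}$. Therefore

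$$\Pi_{\varepsilon,n}(X)=c_n(\gamma)\Big(1+\frac B\gamma\big(\phi_n(\gamma+\rho)-1\big)\varepsilon^{-\rho}+o(\varepsilon^{-\rho})\Big).$$

The Fréchet distribution has $\rho=-1$ and $B=-\gamma/2$. For $\gamma=\frac12$, this gives $\Pi_{\varepsilon,2}(X)=\frac{64}9\big(1-\frac{19}{90}\varepsilon+o(\varepsilon)\big)$.

**6.2 Example (Normal distribution).** Here $\gamma=\rho=0$. The expansion of Mills' ratio gives $U''(x)/U'(x)\sim-1/(2x)$. The computation made for $U_A$ in Section 4 then shows that $S_0(A)$ holds with $A(x)=-1/(2x)$. Since $K_n(0,0)=\frac12\sum_{k=1}^nk^{-2}$,

$$\Pi_{\varepsilon,n}(X)=\exp\Big(\sum_{k=1}^n\frac1k\Big)\Big(1-\frac{\sum_{k=1}^nk^{-2}+o(1)}{4\log(1/\varepsilon)}\Big).$$

For $n=2$ and $\varepsilon=0.01,\ 0.005$, these two terms give $4.178$ and $4.217$. The numerical values in [2, Table 1] are $4.185$ and $4.222$, while the limit is $4.482$.

## Appendix A. The characteristic equation

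By a *root of order $n$* we mean a solution of $\phi_n(s)=1$ with $\operatorname{Re}s<1$.

**A.1 Lemma.** *Let $\gamma<1$ and $n\in\mathbb N$.*

*(i) Each closed vertical strip of finite width in $\{\operatorname{Re}s<1\}$ contains finitely many roots of order $n$. The only ones with $\gamma_-\le\operatorname{Re}s\le\gamma_+$ are $0$ and $\gamma$. They are simple if $\gamma\ne0$, and $0$ is a double root if $\gamma=0$.*

*(ii) The point $s_n$ exists and is unique. Every root of order $n$ with $\operatorname{Re}s<\gamma_-$ is simple and satisfies $\operatorname{Re}s\le\operatorname{Re}s_n$.*

*(iii) Two different orders have no common root with $\operatorname{Re}s<\gamma_-$.*

*(iv) If $0\le\gamma<1$, then $\rho_n(\gamma)<-1$. Moreover, $\rho_n(\gamma)\to-1$ as $\gamma\uparrow1$.*

**Proof.** (i). In such a strip, $\phi_n$ is analytic and tends to 0 uniformly as $|\operatorname{Im}s|\to\infty$. On $(-\infty,1)$ it is strictly convex, with $\phi_n(0)=\phi_n(\gamma)=1$, and with $\phi_n'(0)=0$ if $\gamma=0$. Finally, $|\phi_n(\sigma+it)|<\phi_n(\sigma)$ for $t\ne0$. These facts prove (i).

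(ii). Let $\sigma<\gamma_-$. As $t$ runs through $[0,\infty)$, $\operatorname{Re}\psi_n(\sigma+it)$ increases strictly from $\psi_n(\sigma)<0$ to $\infty$. So it has a unique positive zero $t(\sigma)$, which is smooth in $\sigma$ by the implicit function theorem.

We have $t(\sigma)\to0$ as $\sigma\uparrow\gamma_-$. Also $t(\sigma)\to\infty$ as $\sigma\to-\infty$, because $\prod_{k\le n}|1-s/k|=e^{a_n|\sigma|}$ at $s=\sigma+it(\sigma)$. Put

$$\Theta(\sigma)=\operatorname{Im}\psi_n(\sigma+it(\sigma))=\sum_{k=1}^n\Big(\ell_kt(\sigma)-\arctan\frac{t(\sigma)}{k-\sigma}\Big).$$

Since $\ell_k>1/(k-\sigma)$, $\Theta$ is positive. It tends to 0 as $\sigma\uparrow\gamma_-$, and to $\infty$ as $\sigma\to-\infty$.

For nonreal $s$, we have $\operatorname{Im}\psi_n'(s)=-\operatorname{Im}s\sum_{k\le n}|k-s|^{-2}\ne0$. So nonreal roots are simple, and $i\Theta'(\sigma)=\psi_n'(\sigma+it(\sigma))(1+it'(\sigma))\ne0$. Thus $\Theta$ is strictly decreasing. The roots with $\operatorname{Re}s<\gamma_-$ are the points $\sigma\pm it(\sigma)$ with $\Theta(\sigma)\in2\pi\mathbb N$, and (ii) follows.

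(iii). Fix $\sigma<\gamma_-$. We have

$$2\operatorname{Re}\psi_n(\sigma+it)=\sum_{k=1}^n\log\frac{(k-\sigma)^2+t^2}{k^2e^{-2\sigma\ell_k}}.$$

The $k$-th term has the sign of $t^2-\tau_k$, where $\tau_k=k^2e^{-2\sigma\ell_k}-(k-\sigma)^2$. We claim that $\tau_k$ is strictly decreasing in $k$.

Let $G(u)=\exp\big(-2\sigma\int_0^u(1-\gamma v)^{-1}dv\big)$ for $0\le u\le1$. Then $G(0)=1$, $G'(0)=-2\sigma$ and $G(1/k)=e^{-2\sigma\ell_k}$. Taylor's formula gives

$$\tau_k=\int_0^1(1-v)\,G''(v/k)\,dv-\sigma^2.$$

The claim follows, since

$$G'''(u)=\frac{4\sigma(2\sigma-\gamma)(\gamma-\sigma)\,G(u)}{(1-\gamma u)^3}>0.$$

Consequently, $\operatorname{Re}\psi_n(\sigma+it)=0$ implies

$$\tau_n\le t^2\le\tau_1.\tag{A.1}$$

All terms with $k>n$ are then positive, so $\operatorname{Re}\psi_m(\sigma+it)>0$ for every $m>n$.

(iv). Put $u=1-\gamma\in(0,1]$ and $t=t(-u)$. It suffices to show that $\Theta(-u)<2\pi$.

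The integrand defining $\ell_1$ is convex, so $u\ell_1\le(1+u)/2\le1$. By (A.1),

$$t^2\le e^{1+u}-(1+u)^2\le e^2-4,\qquad t^2\le e^{2u\ell_1}-1\le(e^2-1)u\ell_1.$$

Next, $u\ell_1^3\le2$. This is clear for $u=1$. For $u=e^{-2z}$ with $z>0$, Lazarević's inequality $(\sinh z/z)^3\ge\cosh z$ [14] gives

$$u\ell_1^3=e^z(z/\sinh z)^3\le e^z/\cosh z\le2.$$

Hence $t<1.85$ and $\ell_1t\le\sqrt{2(e^2-1)}<3.6$. Using $\ell_k\le1/(k-1+u)$ and $\arctan v\ge v-v^3/3$, we obtain

$$\Theta(-u)\le\ell_1t+t\sum_{k\ge2}\Big(\frac1{k-1+u}-\frac1{k+u}\Big)+\frac{t^3}3\sum_{k\ge2}\frac1{k^3}<3.6+1.85+0.53<2\pi.$$

Finally, fix $\sigma<0$ and let $\gamma\uparrow1$. Then $a_n\to\infty$, so $t(\sigma)\to\infty$ and $\Theta(\sigma)\to\infty$. Eventually $\sigma<\operatorname{Re}s_n<0$. Therefore $\operatorname{Re}s_n\to0$ and $\rho_n(\gamma)\to-1$. □

**A.2 Lemma.** *Let $N$ and $\rho_N$ be as in Section 3. There is a $\bar\sigma\in(\gamma_+,1)$ with the following property. Suppose that $\gamma+\rho_N<\sigma_1<\sigma_2<\bar\sigma$, and that $g$ is continuous on $\mathbb R$, with*

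$$|g(y)|\le C(e^{\sigma_1y}+e^{\sigma_2y}),\qquad g(y)=\mathbb Eg(y+Y_k)\qquad(y\in\mathbb R,\ k\in N).$$

*Then $g$ is a linear combination of $1$ and $h$.*

**Proof.** We use Titchmarsh's theorem [15, Theorem 146], which after multiplication by an exponential reads as follows. Let $\sigma'<\sigma''$, and let $w(u)e^{\sigma u}$ be integrable for all $\sigma$ in a neighbourhood of $[\sigma',\sigma'']$. Suppose that $g(y)/(e^{\sigma'y}+e^{\sigma''y})$ is square integrable and that $g(y)=\int g(y+u)w(u)\,du$. Then $g$ is a finite linear combination of functions $y^je^{sy}$, where $s$ solves $\int e^{su}w(u)\,du=1$, $\sigma'\le\operatorname{Re}s\le\sigma''$, and $j$ is less than the multiplicity of $s$.

Fix $n\in N$. By Lemma A.1(i), we can choose $\bar\sigma$ so that no root of order $n$ has real part in $(\gamma_+,\bar\sigma]$. Apply the theorem to the density of $Y_n$, with $\sigma'\in(\gamma+\rho_N,\sigma_1)$ and $\sigma''=\bar\sigma$. By Lemma A.1(i) and (ii),

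$$g(y)=\beta_0+\beta_1h(y)+\sum_sC_se^{sy},$$

where the finite sum runs over roots of order $n$ with $\gamma+\rho_N<\operatorname{Re}s<\gamma_-$.

If $N=\{n\}$, there are no such roots. If $N=\{n,m\}$, the equation of order $m$ gives $C_s(\phi_m(s)-1)=0$ for each $s$. Then $C_s=0$ by Lemma A.1(iii). □

## Appendix B. Proof of Lemma 2.2

We use Deny's theorem [5]: if $Y$ has a density and a continuous function $g\ge0$ satisfies $g(y)=\mathbb Eg(y+Y)$ on $\mathbb R$, then $g$ is a linear combination of the functions $e^{sy}$ with $s$ real and $\mathbb Ee^{sY}=1$.

Write $a=a_n$ and $\lambda=\lambda_n(x)$, so that $\lambda\to a>0$. The function $U$ is not eventually constant, since otherwise PELVEₙ would equal 1 at small levels. Therefore

$$W(x):=T_1U(x)-U(x)=\int_{[x,\infty)}e^{x-z}\,dU(z)\in(0,\infty).$$

By (2.2), the positive and negative parts of $U(x-\lambda+Z_n)-U(x)$ have the same mean. The mean of the positive part is $\int_{[x,\infty)}\mathbb P(Z_n>z-x+\lambda)\,dU(z)$, which lies between $e^{-\lambda}W(x)$ and $nW(x)$. When $3a/4\le\lambda\le2a$, the mean of the negative part lies between $\mathbb P(Z_n\le a/4)\,(U(x)-U(x-a/2))$ and $U(x)-U(x-2a)$. So, for large $x$,

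$$U(x)-U(x-a/2)\le CW(x),\qquad W(x)\le C\,(U(x)-U(x-2a)).\tag{B.1}$$

For $u\ge0$, we also have

$$W(x-u)=\int_{[x-u,x)}e^{x-u-z}\,dU(z)+e^{-u}W(x).$$

Together with (B.1), this gives

$$W(x-a/2)\le(C+1)W(x),\qquad W(x-2a)\ge e^{-2a}(1+C^{-1})W(x),\qquad W(x+u)\le e^uW(x).$$

Iterating the last two inequalities, we find a $\sigma\in(0,1)$ such that $W(x+y)\le Ce^{\sigma y}W(x)$ for $y\ge0$ and large $x$.

Put $V_x(y)=(U(x+y)-U(x))/W(x)$. Since $U(x+1)-U(x)\le eW(x)$, we have $V_x(y)\le Ce^{\sigma y}$ for $y\ge0$. By (B.1) and the bound on $W(x-a/2)$, the functions $V_x$ are also eventually bounded on each compact subset of $(-\infty,0]$.

By Helly's theorem, every sequence $x_j\to\infty$ has a subsequence along which $V_{x_j}$ converges pointwise to a nondecreasing function $V$, with $V(0)=0$. Let $p_n$ be the density of $Z_n$. We have

$$\mathbb EV_x(Z_1)=1,\qquad V_x(y)=\int V_x(z)\,p_n\big(z-y+\lambda_n(x+y)\big)\,dz.$$

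Dominated convergence gives $\mathbb EV(Z_1)=1$ and $V(y)=T_nV(y-a)$ for all $y$. In particular $V$ is continuous, and hence $C^1$ by (2.1).

Each increment $V(\cdot+u)-V$, $u>0$, is a nonnegative continuous solution of the same equation. By Deny's theorem, it lies in the span of $1$ and $e^{\gamma y}$. So does $V'$, and thus $V(y)=\beta y+\beta'h(y)$, where we may take $\beta=0$ if $\gamma=0$.

If $\gamma\ne0$, then $\mathbb EY_n=\phi_n'(0)\ne0$, and the equation for $V$ forces $\beta=0$. The normalization $\mathbb EV(Z_1)=1$ then gives $V=(1-\gamma)h$. This limit does not depend on the subsequence. Hence $X\in\mathcal D_\gamma$, with $b_0=(1-\gamma)W$. □
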